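\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\sfc}{\mathsf c}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\ts}{\theta^\star}
\newcommand{\OP}{O_{\Pb}}

\title{Heavy Tails Are the Price of Linear Convergence\\ in Robust Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with quantile clipping is known to converge geometrically in the presence of outliers, and to have a light-tailed limit distribution when projected on a bounded set. We ask whether the two properties can coexist on the whole space, and prove that they cannot. Without projection, quantile clipping produces a power law whose index we compute, and its rolling implementation can be driven to infinity. More generally, every algorithm that recovers from a distance $R$ in $c\log R$ steps has a worst-case limit tail at least as heavy as a power law. We determine the optimal trade-off. For corruption rate $\eta\in(0,1/2)$, in every dimension and for all but countably many condition numbers, the infimum of the constants $c$ compatible with a tail $R^{-\alpha}$ is
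\[
\sfc_0+\frac{\alpha}{(1-2\eta)\log\frac{1-\eta}{\eta}},
\]
where $\sfc_0\log R$ is the oracle complexity with no constraint on the tail. The infimum is approached by using a low quantile of the gradient norms over a window of adaptive length. For ill-conditioned problems in dimension one, the formula becomes Burnashev's error exponent for communication with feedback.
\end{abstract}

\section{Introduction}

On a strongly convex objective, stochastic gradient descent (SGD) with a constant step size forgets its starting point geometrically fast and settles in a stationary distribution around the optimum~\cite{ddb}. When gradients are heavy-tailed or corrupted, the usual safeguard is to clip them. A fixed threshold bounds the length of each step, so that covering a distance $R$ takes time of order $R$. Threshold schedules restore a geometric rate, but they are tuned with a bound on the initial distance~\cite{gdg,sadiev}.

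Merad and Ga\"iffas~\cite{mg} proposed to let the threshold follow the gradients. To minimize an objective $\cL$ from samples $G_t$ of $\nabla\cL(\theta_t)$, each an outlier with probability $\eta<1/2$, their quantile-clipped SGD (QC-SGD) iterates
\begin{equation}\label{eq:qc}
\theta_{t+1}=\theta_t-\beta\min\big(1,\tau_t/\|G_t\|\big)\,G_t,
\end{equation}
where $\tau_t$ is the $p$-quantile of the norm of an uncorrupted sample at $\theta_t$. They prove that this Markov chain converges geometrically. They also prove that, after projection on a bounded set, its limit is sub-Gaussian for $\eta=0$ and sub-exponential for $\eta>0$, with constants that grow with the set.

Geometric convergence matters most when no small set is known to contain the optimum. This suggests a question. \emph{Can a robust method be both geometrically fast and light-tailed on all of $\R^d$? If not, how much speed does a given tail cost?}

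\paragraph{Contributions.} We answer both parts for smooth strongly convex objectives. Write
\[
\omega=\log\frac{1-\eta}{\eta},\qquad D=(1-2\eta)\,\omega .
\]
\begin{itemize}
\item We compute the worst-case limit tail of QC-SGD on the logarithmic scale. It is a power law for $\eta>0$ and log-normal for $\eta=0$ (Theorem~\ref{thm:qc}). With rolling quantiles, outliers can send the iterates to infinity for every buffer size (Theorem~\ref{thm:roll}).
\item We show that no algorithm with geometric speed has a lighter type of tail, whatever its memory or computing power (Theorem~\ref{thm:univ}).
\item Our main result is the exact price of a tail index $\alpha$. It adds $(\alpha/D)\log R$ steps to the optimal oracle complexity (Theorem~\ref{thm:main}). This surcharge does not depend on the dimension, the noise or the condition number $\kappa$. Both directions are reductions, so the identity holds even where that complexity is unknown.
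\item We obtain an algorithm with tail index $\alpha$ that needs $\big(\alpha/D+O_\eta(\sqrt\kappa\log2\kappa)\big)\log R$ steps. For large $\alpha$ this is $\kappa$ times fewer than QC-SGD needs, although QC-SGD is given exact quantiles.
\end{itemize}

\paragraph{Related works.}
Shulgin and Richt\'arik~\cite{sr} study the bias of QC-SGD with exact quantiles, motivated by the adaptive clipping of~\cite{andrew}. For quantile-based Kaczmarz methods, the quantile must be computed on a sample whose size grows logarithmically with the horizon~\cite{cai}. Theorem~\ref{thm:roll} has a similar cause. Power laws for plain SGD are derived in~\cite{gsz,hm} from the theory of random affine recursions~\cite{kesten,goldie}, which also underlies Theorem~\ref{thm:qc}. The decay in time of deviation probabilities of clipped SGD is studied in~\cite{armacki}. All these results concern particular iterations. The cost of not knowing the initial distance is bounded for general algorithms in~\cite{ch}, in terms of excess risk. We know of no earlier trade-off between speed and limit tail that covers all algorithms.

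The constant $D$ is the divergence between least favorable contaminated laws~\cite{huber}. Theorem~\ref{thm:univ} uses the change of measure familiar from quickest change detection~\cite{lorden,uvm}. The main new point is that detection time and optimization time \emph{add}. The same structure appears in coding with feedback~\cite{burn}, and our algorithm resembles the two-phase code of~\cite{yi} with its phases reversed. Feedback communication has been linked to oracle complexity in~\cite{rr} and to moments of controlled systems in~\cite{sm}.

\paragraph{Agenda.} Section~\ref{sec:prel} defines the model, the tail and the speed. Section~\ref{sec:qc} treats quantile clipping and Section~\ref{sec:all} treats arbitrary algorithms. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}

We write $\B(x,r)$ for the closed Euclidean ball and $\kl(a,b)$ for the Kullback--Leibler divergence between Bernoulli laws. Thus $D=\kl(1-\eta,\eta)$.

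\begin{assumption}\label{asm:obj}
The objective $\cL:\R^d\to\R$ is $L$-smooth and $\mu$-strongly convex, with minimizer $\ts$.
\end{assumption}
Let $\kappa=L/\mu$. Multiplying $\cL$ by a constant, we take $\mu+L=2$. The class of objectives is then
\[
\cF_\kappa=\Big\{\tfrac12\|\cdot\|^2+h\ :\ \nabla h\text{ is }\tfrac{\kappa-1}{\kappa+1}\text{-Lipschitz}\Big\},
\]
which grows with $\kappa$. The case $\kappa=1$ is mean estimation.

\begin{assumption}[Corrupted stream]\label{asm:stream}
Fix $\eta\in[0,1/2)$, $q>1$ and $\sigma>0$. Let $\cH_t$ be the history up to and including the choice of $\theta_t$. Given $\cH_t$, a Bernoulli$(\eta)$ variable $U_t$ and a centered vector $\varepsilon_t$ with $\E[\|\varepsilon_t\|^q\mid\cH_t]\le\sigma^q$ are drawn independently. If $U_t=0$, then $G_t=\nabla\cL(\theta_t)+\varepsilon_t$. Otherwise $G_t$ is an arbitrary outlier.
\end{assumption}
This is the contamination model of~\cite{mg} with a uniform moment bound ($A_q=0$ in their notation). We require no density, and we let the laws of noise and outliers depend on the history. In the examples behind Theorems~\ref{thm:qc}--\ref{thm:univ}, they depend only on the objective and the current iterate.

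An \emph{algorithm} starts at $\theta_0=0$ and computes $\theta_{t+1}$ from $G_0,\dots,G_t$ and fresh random bits. It may know $d,\kappa,\eta,q,\sigma$. As in SGD, its iterates are the points where it requests gradients. Strictly speaking QC-SGD is not an algorithm, since $\tau_t$ is unobserved, but the next two definitions apply to it as well.

\begin{definition}[Limit tail]
The limit tail is
\[
\bar\pi(R)=\sup\ \limsup_{t\to\infty}\Pb(\|\theta_t-\ts\|>R),
\]
with the supremum over $\cL\in\cF_\kappa$ and all streams. An algorithm has \emph{tail index} $\alpha$ if $\bar\pi(R)=O(R^{-\alpha})$.
\end{definition}

For random variables $X$ indexed by $R$ and by other data, $X=\OP(1)$ means
\[
\lim_{r\to\infty}\ \limsup_{R\to\infty}\ \sup\ \Pb(X>r)=0,
\]
with the supremum over the other data.

\begin{definition}[Delay]
In an \emph{$R$-scenario}, the first $s\ge0$ gradients come from an objective in $\cF_\kappa$ minimized at $0$. All later ones come from an objective in $\cF_\kappa$ with $\|\ts\|\le R$. An algorithm has \emph{delay} $c$ if $\|\theta_{s+t}-\ts\|=\OP(1)$ over all $R$-scenarios and all $t\ge c\log R$.
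\end{definition}
Delay $c$ corresponds to the linear rate $e^{-t/c}$. The case $s=0$ is the usual distant start. Allowing every $s$ asks that the method remain able to move, as constant step size methods do. It excludes methods that obtain a light limit tail by eventually freezing.

Our benchmark is the ordinary oracle complexity, with $R$ known and no constraint on tails.

\begin{definition}[Search constant]
A \emph{search of cost $c$} is a family of randomized procedures $(\cS_R)_{R\ge1}$ such that $\cS_R$ makes at most $c\log R$ gradient queries, anywhere in $\R^d$, and returns $\widehat\theta$ with $\|\widehat\theta-\ts\|=\OP(1)$ over all streams and all $\cL\in\cF_\kappa$ with $\|\ts\|\le R$. The infimum of such costs is $\sfc_0(\kappa)$.
\end{definition}
The function $\sfc_0$ is nondecreasing. We write $\sfc_0(\kappa\pm)$ for its one-sided limits, with $\sfc_0(1-)=0$.

\section{The Tail of Quantile Clipping}\label{sec:qc}

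We first determine what iteration~\eqref{eq:qc} does without projection.

\begin{theorem}[Exact quantiles]\label{thm:qc}
Consider QC-SGD with any $p\in(0,1)$ and $0<\beta L<1-2\eta$. As $R\to\infty$, the following hold.
\begin{itemize}
\item If $\eta>0$, then $\bar\pi(R)=R^{-\alpha_\beta+o(1)}$, where $\alpha_\beta>2$ is the positive root of
\begin{equation}\label{eq:root}
(1-\eta)(1-\beta L)^{\alpha}+\eta(1+\beta L)^{\alpha}=1 .
\end{equation}
\item If $\eta=0$, then $\displaystyle\bar\pi(R)=\exp\Big(-\frac{(q+o(1))\log^2R}{2\log(1+\beta L)}\Big)$.
\end{itemize}
\end{theorem}
See Appendix~\ref{app:qc} for the proof. Far from the optimum the threshold is proportional to the error, so a clipped outlier acts multiplicatively. The index does not depend on $p$, $q$ or $d$, and it is attained with Gaussian noise. For example, $\eta=0.1$ and $\beta L=1/2$ give $\alpha_\beta\approx5.6$. The projection in~\cite[Proposition~2]{mg} therefore cannot be removed.

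A smaller step lightens the tail, since \eqref{eq:root} gives $\alpha_\beta\sim\omega/(\beta L)$ as $\beta\to0$. It also slows the method. On $\frac\mu2\|\theta-\ts\|^2$, without noise and with outliers pushing outward, each step multiplies the error by $1-\beta\mu$ or by $1+\beta\mu$. By the law of large numbers, every delay $c$ of QC-SGD satisfies
\begin{equation}\label{eq:qcdelay}
c\ \ge\ \frac{1+o(1)}{(1-2\eta)\beta\mu}\ =\ (1+o(1))\,\frac{\kappa\,\alpha_\beta}{D}\qquad(\beta\to0).
\end{equation}

The implementation in~\cite[Algorithm~2]{mg}, called RQC-SGD, takes for $\tau_t$ an order statistic of the $S$ latest norms $\|G_{t-S+1}\|,\dots,\|G_t\|$. It need not have a limit distribution.

\begin{theorem}[Rolling quantiles]\label{thm:roll}
Let $\eta>0$ and $0<\beta L<1$. For every objective, noise, buffer size and order statistic, there are outliers for which RQC-SGD satisfies $\|\theta_t-\ts\|\to\infty$ almost surely.
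\end{theorem}
The proof, in Appendix~\ref{app:roll}, waits for outliers to fill the buffer. This takes a time exponential in $S$, so the result does not conflict with the experiments of~\cite{mg}.

\section{The Optimal Trade-off Between Speed and Tail}\label{sec:all}

A run of outliers can imitate a distant optimum. An algorithm that follows a real one quickly will sometimes follow the imitation.

\begin{theorem}[Heavy tails are unavoidable]\label{thm:univ}
Let $R\ge\sigma$. Suppose an algorithm satisfies $\Pb(\|\theta_{s+T}-\ts\|<R)\ge1/2$ in every $2R$-scenario. Then
\[
\bar\pi(R)\ge\tfrac14e^{-DT-2\omega\sqrt T}\quad\text{if }\eta>0,
\qquad
\bar\pi(R)\ge2^{-T-1}\Big(\frac{\sigma}{2R}\Big)^{qT}\quad\text{if }\eta=0 .
\]
In particular, delay $c$ forces $\bar\pi(R)\ge R^{-cD-o(1)}$ if $\eta>0$, and $\bar\pi(R)\ge e^{-(qc+o(1))\log^2R}$ if $\eta=0$.
\end{theorem}
The proof is in Appendix~\ref{app:univ}. Under corruption, a sub-exponential limit thus requires a travel time of order at least $R$, as with a constant threshold. A sub-Gaussian limit requires order $R^2$.

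From now on $\eta>0$. For $\alpha>0$, let $\sfc_\alpha(\kappa)$ be the infimum of the delays of algorithms with tail index $\alpha$ on $\cF_\kappa$. It is at least $\alpha/D$ by Theorem~\ref{thm:univ}, and at least $\sfc_0(\kappa)$ by definition. One might hope to use the same gradients to test that the optimum is far and to locate it, and so pay only the larger of the two. This is impossible.

\begin{theorem}[The price of a tail index]\label{thm:main}
For all $d\ge1$, $\eta\in(0,1/2)$, $q>1$, $\kappa\ge1$ and $\alpha>0$,
\[
\sfc_0(\kappa-)+\frac\alpha D\ \le\ \sfc_\alpha(\kappa)\ \le\ \sfc_0(\kappa+)+\frac\alpha D .
\]
Hence, for all $\kappa$ outside an at most countable set,
\[
\sfc_\alpha(\kappa)=\sfc_0(\kappa)+\alpha/D\qquad\text{for every }\alpha>0 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}. It rests on a deformation that makes any objective equal to a known quadratic far from its minimizer, at one gradient query per evaluation. An algorithm with tail index $\alpha$ must spend about $(\alpha/D)\log R$ steps in the known region. These steps can be simulated without the oracle, and the remaining ones form a search.

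The same deformation makes any search \emph{confined}: for some constant $K\ge1$ and whatever the answers, $\cS_R$ queries only in $\B(0,KR)$ and returns a point of $\B(0,R)$. The upper bound comes from the following use of a confined search.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Search within a certified radius}\\
\textbf{Input:} quantile index $p$, rate $\lambda>0$, minimal window $n_0$, confined search $(\cS_R)$.\\
Set the anchor $x=0$ and repeat the following \emph{epoch} forever.
\begin{enumerate}
\item Query gradients at $x$. Stop at the first $n\ge n_0$ such that at least $pn$ of these $n$ gradients have norm at most $\mu e^{\lambda n}/2$. Call this time $N$ and set $\rho=e^{\lambda N}$.
\item Run $\cS_\rho$ with the origin moved to $x$, and replace $x$ by its output.
\end{enumerate}}}
\medskip

Step~1 compares an empirical $p$-quantile with a growing level. Unlike a fixed buffer, it demands more evidence for a longer move.

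\begin{proposition}\label{prop:alg}
Let $p\in(\eta,1-\eta)$ and $\lambda<\kl(1-p,\eta)/\alpha$, and let the search have cost $c$. For $n_0$ large enough, Algorithm~1 has tail index $\alpha$, and it has delay $c'$ for every $c'>c+1/\lambda$.
\end{proposition}
The proof is in Appendix~\ref{app:alg}. The surcharge $\alpha/\kl(1-p,\eta)$ is smallest as $p\downarrow\eta$ and infinite at $p=1-\eta$, the value that~\cite{mg} select to minimize bias. A low quantile need not cost accuracy, because it only sets a radius. For $\eta\le1/4$, Appendix~\ref{app:acc} shows that the anchors can be given the error $O(\eta^{1-1/q}\sigma/\mu)$ of~\cite{mg} at no cost in delay.

It remains to evaluate the search constant. Let $\Capa=\kl(\eta,1/2)$ be the capacity of the binary symmetric channel with crossover probability $\eta$.

\begin{corollary}\label{cor:values}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] For mean estimation in any dimension, $\sfc_\alpha(1)=\alpha/D$.
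\item[(ii)] For all $d$ and $\kappa$, with an absolute constant $C$,
\[
\frac\alpha D\le\sfc_\alpha(\kappa)\le\frac\alpha D+\frac{C\sqrt\kappa\log(2\kappa)}{(1-2\eta)^2}.
\]
\item[(iii)] For $d=1$, $\displaystyle\lim_{\kappa\to\infty}\sfc_\alpha(\kappa)=\frac\alpha D+\frac1{\Capa}$.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:values}. Comparing (ii) with \eqref{eq:qcdelay} gives the factor $\kappa$ announced in the introduction. In terms of the speed $v=1/\sfc_\alpha$, the limit in (iii) reads
\[
\alpha v=D\,(1-v/\Capa).
\]
The right-hand side is Burnashev's optimal error exponent at rate $v$ for the binary symmetric channel with feedback~\cite{burn}.

\section{Conclusion}

Under contamination, geometric speed on an unbounded domain forces a power-law tail. Each unit of tail index costs $D^{-1}\log R$ additional steps, which a low quantile over an adaptive window achieves. Our statements are asymptotic in $R$, and we did not optimize lower-order terms. We do not know whether $\sfc_0$ is continuous, which would remove the exceptional set in Theorem~\ref{thm:main}, nor its exact value in general. The optimal constants for $\eta=0$, and for noise that grows with the distance to the optimum, also remain open.

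\appendix
\section{Proofs}

The letter $C$ denotes positive constants that may change from line to line. They may depend on the parameters of the model and of the method, but not on $R$, the time, the objective or the stream. In lower bounds they may depend on the chosen noise law. We use freely that a stream, conditioned on its history at a stopping time, is again a stream.

\subsection{Preliminary lemmas}

Let $\eta>0$, $z\ne0$ and $s\ge0$. Under $\Pb_0$, every answer is $\theta_t$ with probability $1-\eta$ and $\theta_t-z$ with probability $\eta$. This is a noiseless stream for $\frac12\|\theta\|^2$. Under $\Pb_1$, the two probabilities are exchanged from time $s$ on. This is a $\|z\|$-scenario with second objective $\frac12\|\theta-z\|^2$.

\begin{lemma}\label{lem:com}
For every algorithm, every event $E$ determined by $\theta_0,\dots,\theta_{s+n}$ and every $u>0$,
\[
\Pb_1(E)\le e^{nD+u\omega\sqrt n}\,\Pb_0(E)+u^{-2}.
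\]
\end{lemma}
\begin{proof}
The iterates are functions of the algorithm's random bits and of the choices between the two answers. Only $n$ of these choices have different laws. Under $\Pb_1$, their log-likelihood ratio is a sum of $n$ independent terms $\pm\omega$ with mean $D$. By Chebyshev's inequality it exceeds $nD+u\omega\sqrt n$ with probability at most $u^{-2}$. Split $E$ according to this event.
\end{proof}

The next lemma is the deformation. Multiplying $h$ by a cutoff would require function values, which the oracle does not provide, so we compose instead. Composition with a bounded map was used in~\cite{cdhs} to control the queries of randomized algorithms.

\begin{lemma}[Localization]\label{lem:loc}
Let $1\le\kappa_1<\kappa_2$. There is $K>2$ such that, for every $R>0$, there is a smooth map $\Pi:\R^d\to\B(0,KR)$ with the following properties. For every $\cL=\frac12\|\cdot\|^2+h\in\cF_{\kappa_1}$ with $\|\ts\|\le R$, the function $\cL^\Pi=\frac12\|\cdot\|^2+h\circ\Pi$ satisfies:
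\begin{enumerate}
\item[(a)] $\cL^\Pi\in\cF_{\kappa_2}$, and its minimizer is $\ts$;
\item[(b)] $\nabla\cL^\Pi(x)=x$ for $\|x\|\ge KR$;
\item[(c)] a stream for $\cL^\Pi$ can be simulated by answering each query $x$ with one query to a stream for $\cL$, made at $\Pi(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth nonincreasing $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For small $\delta>0$, put
\[
\Pi(x)=\chi\Big(\delta\log\frac{\|x\|}{2R}\Big)\,x,\qquad K=2e^{1/\delta}.
\]
This map is the identity on $\B(0,2R)$. It vanishes together with its derivatives for $\|x\|\ge KR$, which gives (b). Its Jacobian is
\[
J(x)=\chi\,I+\delta\chi'\,xx^\top/\|x\|^2 ,
\]
a symmetric matrix with eigenvalues in $[-C\delta,1]$. So $\|J\|\le1$ for small $\delta$. The derivative of $J$ vanishes on $\B(0,2R)$ and has norm at most $C\delta/\|x\|$ elsewhere.

Since $\nabla h(\ts)=-\ts$ and $\nabla h$ is $1$-Lipschitz, for $\|x\|\ge2R$ we have
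\[
\|\nabla h(\Pi(x))\|\le R+(\|x\|+R)\le2\|x\|.
\]
By the product rule, $\nabla(h\circ\Pi)=J\cdot(\nabla h\circ\Pi)$ has local, and hence global, Lipschitz constant at most $\frac{\kappa_1-1}{\kappa_1+1}+2C\delta$. Thus $\cL^\Pi\in\cF_{\kappa_2}$ for some $\delta$ independent of $R$ and $\cL$. As $\cL^\Pi=\cL$ near $\ts$, (a) follows.

For (c), let $G$ be the answer at $\Pi(x)$ and return $x+J(x)(G-\Pi(x))$. If $G$ is not an outlier, this equals $\nabla\cL^\Pi(x)+J(x)\varepsilon$. The new noise is centered and no larger in norm.
\end{proof}

The last lemma is the majority device of~\cite{ny}.

\begin{lemma}\label{lem:maj}
Let $b=\sigma(4/(1-2\eta))^{1/q}$. From $m$ queries at $\theta$, one can compute $\widehat g$ such that $\|\widehat g-\nabla\cL(\theta)\|\le3b$ with probability at least $1-e^{-m(1-2\eta)^2/8}$.
\end{lemma}
\begin{proof}
Each answer lies within $b$ of the gradient with conditional probability at least $\frac12+\frac{1-2\eta}4$. By Hoeffding's inequality, more than half of them do with the stated probability. Take for $\widehat g$ the first answer that has more than half of the answers within distance $2b$, or $0$ if there is none. On the above event such an answer exists, and the two majorities intersect.
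\end{proof}

\subsection{Proof of Theorem~\ref{thm:qc}}\label{app:qc}

Write $\gamma=\beta L$ and $\phi(u)=(1-\eta)(1-\gamma)^u+\eta(1+\gamma)^u$. This function is strictly convex, with $\phi(0)=1$ and $\phi(2)=1-2\gamma(1-2\eta)+\gamma^2<1$. For $\eta>0$ it tends to infinity. So \eqref{eq:root} has a unique positive root, $\alpha_\beta>2$ and $\phi'(\alpha_\beta)>0$.

Let $g=\nabla\cL(\theta_t)$ and $b_p=2\sigma\min(p,1-p)^{-1/q}$. Markov's inequality gives
\begin{equation}\label{eq:tau}
\big|\tau_t-\|g\|\big|\le b_p .
\end{equation}

\paragraph{Upper bounds.} Let $F_t=\cL(\theta_t)-\cL(\ts)$ and $y=\|g\|^2/(2LF_t)\in[1/\kappa,1]$. If $\xi$ is the clipped gradient, smoothness gives
\[
F_{t+1}\le F_t-\beta\langle g,\xi\rangle+\tfrac12L\beta^2\|\xi\|^2 .
\]
Fix a small $\delta>0$ and suppose $F_t$ is so large that $b_p\le\delta\|g\|$. Call the step \emph{regular} if $U_t=0$ and $\|\varepsilon_t\|\le\delta\|g\|$. By \eqref{eq:tau}, $\|\xi\|\le(1+\delta)\|g\|$ always, and $\|\xi-g\|\le3\delta\|g\|$ on a regular step. Therefore
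\begin{equation}\label{eq:ratio}
\frac{F_{t+1}}{F_t}\le
\begin{cases}1-y+y(1-\gamma)^2+C\delta&\text{on a regular step,}\\ 1-y+y(1+\gamma)^2+C\delta&\text{always.}\end{cases}
\end{equation}
The step is irregular with conditional probability at most $\eta+O_\delta(F_t^{-q/2})$.

Let $\eta>0$ and $2\le u<\alpha_\beta$. By \eqref{eq:ratio} and convexity of $w\mapsto w^{u/2}$,
\[
\E\big[(F_{t+1}/F_t)^{u/2}\mid\cH_t\big]\le1-y(1-\phi(u))+C\delta+O_\delta(F_t^{-q/2}).
\]
Since $y\ge1/\kappa$, this is below some $\zeta<1$ for $\delta$ small and $F_t$ large. When $F_t$ is bounded, so is the step. Hence $\E F_{t+1}^{u/2}\le\zeta\,\E F_t^{u/2}+C$, which gives $\limsup_t\E\|\theta_t-\ts\|^u\le C$. Markov's inequality and $u\uparrow\alpha_\beta$ give the upper bound.

Let $\eta=0$. Take $a>0$ with $2a\log(1+\gamma)<q$ and put $V_t=\exp\big(a\log^2(1+\sqrt{F_t})\big)$. As $F_t\to\infty$, a regular step multiplies $V_t$ by $o(1)$. An irregular one has probability $O_\delta(F_t^{-q/2})$ and multiplies $V_t$ by $O\big(F_t^{a\log(1+\gamma+C\delta)}\big)$. For small $\delta$ we obtain $\E V_{t+1}\le\frac12\E V_t+C$, and we conclude in the same way.

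\paragraph{Lower bounds.} Take $\cL=\frac L2\|\theta\|^2$ and i.i.d.\ rotation invariant noise with a bounded density. Then $\tau_t\ge\underline\tau$ for some constant $\underline\tau>0$. Put $r_t=\|\theta_t\|$, and let $e_t=\theta_t/r_t$, or any unit vector if $r_t=0$.

Let $\eta>0$, with Gaussian noise and outliers $G_t=-\tau_te_t$. An outlier increases $r_t$ by $\beta\tau_t$. So, for any fixed $\bar r$, a fixed number of consecutive outliers brings $r_t$ above $\bar r$ from any state. By \eqref{eq:tau},
\[
r_{t+1}\ge A_tr_t-\beta b_p,
\]
where $A_t=1+\gamma$ if $U_t=1$ and $A_t=1-\gamma$ otherwise. If $r_t\ge\bar r$ and $W_k=A_t\cdots A_{t+k-1}$, it follows that
\[
r_{t+n}\ge W_n\Big(\bar r-\beta b_p\sum_{k=1}^nW_k^{-1}\Big).
\]
Tilt the law of the multipliers by the density $W_n^{\alpha_\beta}$. They remain i.i.d., and $\log A_t$ now has mean $m=\phi'(\alpha_\beta)>0$. In particular $\sum_kW_k^{-1}$ converges almost surely. For $\bar r$ large and all large $n$, the event
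\[
\beta b_p\sum_{k=1}^nW_k^{-1}\le\bar r-1,\qquad|\log W_n-mn|\le n^{2/3}
\]
has tilted probability at least $1/2$. Its original probability is at least $\frac12e^{-\alpha_\beta(mn+n^{2/3})}$, and it implies $r_{t+n}\ge e^{mn-n^{2/3}}$. Hence $\liminf_t\Pb(r_t>R)\ge R^{-\alpha_\beta-o(1)}$.

Let $\eta=0$ and $q'>q$. Choose admissible noise with $\Pb(\|\varepsilon\|>w)\ge(1+w)^{-q'}/C$. Call a step a \emph{push} if $\|\varepsilon_t\|\ge(1+r_t)/\delta$ and $\varepsilon_t$ makes an angle at most $\delta$ with $-e_t$. It has conditional probability at least $(1+r_t)^{-q'}/C_\delta$. For small $\delta$, a push is clipped and gives $r_{t+1}\ge r_t+(1-C\delta)\beta\tau_t$.

By the upper bound, $r_t\le C$ with probability at least $1/2$ for all large $t$. On this event \eqref{eq:tau} gives $r_{t+k}\le C(1+\gamma)^k$. The next $n$ steps are therefore all pushes with probability at least $C_\delta^{-n}(1+\gamma)^{-q'n^2/2}$. Since $\tau_t\ge\max(\underline\tau,Lr_t-b_p)$, they lead to
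\[
r_{t+n}\ge\big(1+(1-C\delta)\gamma\big)^n/C_\delta .
\]
Take the least $n$ for which this exceeds $R$. Letting $R\to\infty$, then $\delta\to0$ and $q'\to q$, gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:roll}}\label{app:roll}

Let $r_t=\|\theta_t-\ts\|$ and let $e_t$ be a unit vector along $\theta_t-\ts$. Use the outliers $G_t=-Y_te_t$, where the $Y_t$ are i.i.d.\ with $\Pb(\log Y_t>u)=u^{-1/(2S)}$ for $u\ge1$. Outliers never decrease $r_t$, so at every step
\[
r_{t+1}\ge(1-\beta L)r_t-\beta\|\varepsilon_t\| .
\]
Consider $\lfloor t/S\rfloor$ disjoint blocks of $S$ consecutive steps before time $t$. Independently, each consists of outliers with norms above $\exp(t^{3/2})$ with probability $\eta^St^{-3/4}$. The probability that no block does is summable in $t$. By Borel--Cantelli, almost surely such a block exists for all large $t$.

At the last step of that block, the whole buffer exceeds $\exp(t^{3/2})$, and so does the norm of the clipped gradient. Consequently
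\[
r_t\ge\beta e^{t^{3/2}}(1-\beta L)^t-\beta\sum_{j<t}\|\varepsilon_j\| .
\]
The sum exceeds $t^3$ with probability at most $\sigma/t^2$, hence only finitely often. Thus $r_t\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

Take $\|z\|=2R$ and $E=\{\|\theta_{s+T}\|>R\}$. For $\eta>0$, the hypothesis gives $\Pb_1(E)\ge1/2$. Lemma~\ref{lem:com} with $u=2$ gives $\Pb_0(E)\ge\frac14e^{-DT-2\omega\sqrt T}$. The law $\Pb_0$ does not depend on $s$, so we may let $s\to\infty$.

For $\eta=0$, let $\Pb_0$ be the stream for $\frac12\|\theta\|^2$ whose noise is $z$ or $-z$ with probability $\delta=\frac12(\sigma/2R)^q$ each, and $0$ otherwise. Let $\Pb_1$ agree with it before time $s$ and answer $\theta_t-z$ afterwards. Under $\Pb_0$, the $T$ answers from time $s$ on all equal $\theta_t-z$ with probability $\delta^T$. So $\Pb_0(E)\ge\delta^T\Pb_1(E)\ge\delta^T/2$.

Finally, an algorithm with delay $c$ satisfies the hypothesis for large $R$ with $T=\lceil c\log2R\rceil$.\qed

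\subsection{Proof of Proposition~\ref{prop:alg}}\label{app:alg}

Fix $\alpha<a<a'$ with $a'\lambda<\kl(1-p,\eta)$. Steps 1--3 concern a fixed objective, and Step~4 treats scenarios.

\paragraph{Step 1: the radius.} Condition on the start of an epoch and let $r=\|x-\ts\|$. Call an answer \emph{$n$-wrong} if it is an outlier or its noise has norm at least $\mu e^{\lambda n}/4$. The number of $n$-wrong answers among the first $n$ is stochastically dominated by a binomial variable with parameter
\[
\eta_n=\eta+(4\sigma e^{-\lambda n}/\mu)^q\longrightarrow\eta .
\]
Recall that $\mu r\le\|\nabla\cL(x)\|\le Lr$. If $e^{\lambda n}<r$, stopping at $n$ requires at least $pn$ wrong answers. If $e^{\lambda n}\ge4\kappa r$ and $n\ge n_0$, continuing past $n$ requires more than $(1-p)n$ wrong answers. By Chernoff's bound there is $c_1>0$ such that, for $n_0$ large and all $n\ge n_0$,
\begin{align}
\Pb(N=n)&\le e^{-c_1n}&&\text{if }e^{\lambda n}<r,\label{eq:under}\\
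\Pb(N>n)&\le e^{-a'\lambda n}&&\text{if }e^{\lambda n}\ge4\kappa r.\label{eq:over}
\end{align}
Increase $n_0$ so that \eqref{eq:under} gives $\Pb(\rho<r)\le2^{-a}/4$. Put $V=1+r^a$. Summing \eqref{eq:over} gives $\E\rho^a\le C_1V$ for a constant $C_1$.

\paragraph{Step 2: drift of the anchors.} The next anchor has error $r'\le r+\rho$. Let $\delta=2^{-a}/(4C_1)$. There is $r_\delta$ such that, given any value $\rho\ge r$, the event $r'>r_\delta$ has probability at most $\delta$. For large $\rho$ this is the definition of a search, and for bounded $\rho$ it follows from $r'\le2\rho$. Thus
\[
\E(r')^a\le(2r)^a\,\Pb(\rho<r)+r_\delta^a+\delta\,2^a\,\E\rho^a .
\]
So the next value of $V$ satisfies $\E V'\le V/2+C_2$ for a constant $C_2$.

\paragraph{Step 3: from epochs to iterates.} Cut the run into \emph{excursions}, starting a new one at each epoch whose anchor has $V\le4C_2$. Consider an excursion that starts with value $V_0$ and consists of the epochs $k=0,\dots,H-1$. Since $\E V'\le\frac34V$ when $V>4C_2$,
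\[
\E[V_k\mathbf 1_{H>k}]\le CV_0(3/4)^k .
\]
All errors during the excursion are at most $M=\max_{k<H}(r_k+K\rho_k)$. The last display and Step~1 give $\E M^a\le CV_0$. An epoch lasts at most $(c+1/\lambda)\log\rho$ steps, so the excursion lasts $\Lambda\le CH\log M$ steps. Therefore
\[
\Pb(\Lambda>n)\le\Pb(H>\sqrt n)+\Pb(C\log M>\sqrt n)\le CV_0e^{-\sqrt n/C}.
\]
Let $M_t$ be the value of $M$ for the excursion in progress at time $t$. Either this is the first excursion, or it started at some time $t-n$ with $V\le4C_2$ and lasts more than $n$ steps. Writing $V_0$ for the initial value of the run, we get for $w\ge1$
\begin{equation}\label{eq:time}
\Pb(M_t>w)\le CV_0\min\big(w^{-a},e^{-\sqrt t/C}\big)+C\sum_{n\ge0}\min\big(w^{-a},e^{-\sqrt n/C}\big).
\end{equation}
The sum is at most $Cw^{-a}\log^2(2w)$. Letting $t\to\infty$ gives $\bar\pi(w)=O(w^{-\alpha})$.

\paragraph{Step 4: the delay.} Consider an $R$-scenario. Up to time $s$ it coincides with a run on the first objective, started at its minimizer. By \eqref{eq:time}, the epoch in progress at time $s$ has an anchor of norm $\OP(1)$ and began $\OP(1)$ steps earlier. If its radius has already been set, that radius is $\OP(1)$ too.

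Call an epoch \emph{valid} if its search starts at or after time $s$ and $\rho\ge\|x-\ts\|$, where $\ts$ is the new minimizer. For an epoch that starts at or after $s$, \eqref{eq:under} and \eqref{eq:over} show that, conditionally on the past,
\begin{equation}\label{eq:valid}
\rho\,\mathbf 1_{\text{not valid}}=\OP(1),\qquad \rho/(1+\|x-\ts\|)=\OP(1).
\end{equation}
Such an epoch is valid with conditional probability at least $3/4$.

Property \eqref{eq:valid} also holds for the epoch in progress at time $s$. This is clear if its radius is set. Otherwise it holds $m=\OP(1)$ old answers, which we count as wrong. Then the probabilities in \eqref{eq:under} and \eqref{eq:over} still decay exponentially once $n$ exceeds a constant multiple of $m$.

Thus the first valid epoch is preceded, from time $s$ on, by $\OP(1)$ epochs, each of radius $\OP(1)$. It starts by time $s+\OP(1)$, with an anchor of norm $\OP(1)$, and has $\rho/R=\OP(1)$. So it ends by time
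\[
s+(c+1/\lambda)\log R+\OP(1).
\]
Validity is decided before the search begins, so this epoch returns an anchor with error $\OP(1)$. Applying \eqref{eq:time} from its end gives $\|\theta_{s+t}-\ts\|=\OP(1)$ for $t\ge c'\log R$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Upper bound.} Let $\kappa_2>\kappa$ and take a search of cost $c$ for $\cF_{\kappa_2}$. Run it on $\cL^\Pi$, using Lemma~\ref{lem:loc} with $\kappa_1=\kappa$, and project its output on $\B(0,R)$. This is a confined search of cost $c$ for $\cF_\kappa$. By Proposition~\ref{prop:alg},
\[
\sfc_\alpha(\kappa)\le c+\alpha/\kl(1-p,\eta).
\]
Let $p\downarrow\eta$, $c\downarrow\sfc_0(\kappa_2)$ and $\kappa_2\downarrow\kappa$.

\paragraph{Lower bound.} Let $\mathcal A$ have tail index $\alpha$ and delay $c$ on $\cF_\kappa$. Theorem~\ref{thm:univ} gives $c\ge\alpha/D$, which settles $\kappa=1$. Otherwise fix $1\le\kappa_1<\kappa$ and $0<\nu<\alpha/D$. We turn $\mathcal A$ into a search for $\cF_{\kappa_1}$ that makes $(c-\nu)\log R+O(1)$ queries.

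Given $R$, take $K$ and $\Pi$ from Lemma~\ref{lem:loc} with $\kappa_2=\kappa$. Fix $z$ with $\|z\|=(K+1)R$, and set
\[
n=\lfloor\nu\log R\rfloor,\qquad T=\lceil c\log((K+2)R)\rceil .
\]
By the tail assumption there is $s=s(R)$ such that $\Pb_0(\|\theta_t\|>R)\le CR^{-\alpha}$ for all $t\ge s$. None of these choices depends on the unknown objective $\cL\in\cF_{\kappa_1}$, whose minimizer satisfies $\|\ts\|\le R$.

The function $\cL_1=\cL^\Pi(\cdot-z)$ belongs to $\cF_\kappa$ and is minimized at $z+\ts$. On $\B(0,R)$ its gradient is $\theta-z$. The search simulates $\mathcal A$ for $s+T$ steps, answering as follows.
\begin{itemize}
\item For $t<s$, it answers as under $\Pb_0$, using its own coins.
\item For $t\ge s$ and $\|\theta_t\|\le R$, it answers as under $\Pb_1$, using its own coins.
\item For $t\ge s$ and $\|\theta_t\|>R$, it makes one real query and answers for $\cL_1$ through Lemma~\ref{lem:loc}(c).
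\end{itemize}
It returns $\theta_{s+T}-z$. If more than $T-n$ real queries would be needed, it stops and returns $0$.

Without this stopping rule, the simulated answers form a $(K+2)R$-scenario with second objective $\cL_1$. Since $\mathcal A$ has delay $c$, we have $\|\theta_{s+T}-z-\ts\|=\OP(1)$.

The stopping rule can apply only on the event
\[
E=\{\|\theta_t\|>R\text{ for some }s\le t\le s+n\}.
\]
The simulation agrees with $\Pb_1$ up to the first such time, so $E$ has probability $\Pb_1(E)$. Lemma~\ref{lem:com} with $u=n^{1/6}$ gives
\[
\Pb_1(E)\le C(n+1)\,e^{\omega n^{2/3}}R^{\nu D-\alpha}+n^{-1/3}\longrightarrow0 .
\]
We have built a search of any cost above $c-\nu$, so $\sfc_0(\kappa_1)\le c-\nu$. Let $\nu\uparrow\alpha/D$ and $\kappa_1\uparrow\kappa$.

Finally, $\sfc_0$ is monotone, and it is finite by Appendix~\ref{app:values}. So it has at most countably many discontinuities.\qed

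\subsection{Proof of Corollary~\ref{cor:values}}\label{app:values}

\paragraph{(i)} For $\kappa=1$ we have $\ts=-\nabla\cL(0)$. Lemma~\ref{lem:maj} with $m=\lfloor c\log R\rfloor$, followed by projection, is a confined search of any cost $c>0$. Apply Proposition~\ref{prop:alg} and Theorem~\ref{thm:univ}.

\paragraph{(ii)} By Theorem~\ref{thm:main} and $\sfc_0(\kappa+)\le\sfc_0(2\kappa)$, it suffices to bound $\sfc_0$. Started at $x$, Nesterov's method returns after $k$ exact gradients a point $y$ with
\[
\cL(y)-\cL(\ts)\le2L\|x-\ts\|^2/k^2
\]
\cite[Theorem~4.4]{bt}. For $k=\lceil8\sqrt\kappa\rceil$, strong convexity gives $\|y-\ts\|\le\|x-\ts\|/4$. The iterates are fixed linear combinations of $x$ and past gradients, and $\nabla\cL$ is Lipschitz. So gradient errors of norm at most $3b$ move $y$ by at most a constant $b'>0$.

A \emph{block} is such a run in which each gradient is estimated by Lemma~\ref{lem:maj}, with
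\[
m=\lceil8\log(272k)/(1-2\eta)^2\rceil .
\]
With probability at least $271/272$ all its estimates are accurate, and we call the block good.

The search keeps a point $x$ and a radius $w$, initially $0$ and $R\ge4b'$. It runs a block from $x$. If $\|y-x\|\le w$, it accepts and sets $(x,w)\leftarrow(y,\max(w/2,b'))$. Otherwise it keeps $x$ and doubles $w$. Let
\[
r=\max(\|x-\ts\|,4b'),\qquad\Phi=\max(w,16r^2/w)\ge4r ,
\]
and denote updated values by $r',w',\Phi'$. A good block gives $\|y-\ts\|\le r/2$. There are three cases.
\begin{itemize}
\item A good block is accepted. Then $r'\le\max(r/2,4b')$, so $\Phi'\le\max(\Phi/2,256b')$.
\item A good block is rejected. Then $w<2r$, so $\Phi'=8r^2/w\le\Phi/2$.
\item The block is not good. Then $r'\le r+w$ and $w/2\le w'\le2w$, so $\Phi'\le68\Phi$.
\end{itemize}
Hence $\E\Phi'\le\frac34\Phi+256b'$. Initially $\Phi\le16R$, so $\E\Phi\le C$ after $\lceil4\log R\rceil$ blocks. This proves $\sfc_0(\kappa)\le4km$.

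\paragraph{(iii), upper bound.} We show $\sfc_0(\kappa)\le1/\Capa$ by probabilistic bisection~\cite{horstein,bz}. Fix $\eta'\in(\eta,1/2)$ and $\nu>1/\kl(\eta',1/2)$. Choose $r_1$ so that, at distance at least $r_1$ from $\ts$, an answer has the wrong sign with probability at most $\eta'$.

Start from the uniform density on $[-R,R]$ and repeat the following $n=\lceil\nu\log R\rceil$ times. Query the median, then multiply the density by $2(1-\eta')$ on the side indicated by the answer and by $2\eta'$ on the other side. The total mass stays equal to $1$.

With probability $1-o(1)$, at most $\eta'n+n^{2/3}$ queries at distance at least $r_1$ receive a wrong sign. On this event some query is closer than $r_1$ to $\ts$. Otherwise the density would be constant on an interval of length $r_1$ containing $\ts$, with value at least
\[
(2R)^{-1}\exp\big(n\,\kl(\eta',1/2)-O(n^{2/3})\big)\longrightarrow\infty,
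\]
which is impossible.

Sort the queries and add the endpoints $\pm R$. Run a binary search on this list, taking the majority of $\lceil\sqrt n\rceil$ signs at each tested point. With probability $1-o(1)$, it ends with adjacent points $x<y$ such that $x<\ts+r_1$ and $y>\ts-r_1$. Since some point of the list is within $r_1$ of $\ts$, so is $x$ or $y$. Estimate both gradients by Lemma~\ref{lem:maj} with $m=\lceil\sqrt n\rceil$, and return the point whose estimate is smaller in absolute value. Its error is at most $(Lr_1+6b)/\mu$ with probability $1-o(1)$. The total number of queries is $n+o(n)$. Let $\nu\downarrow1/\kl(\eta',1/2)$ and $\eta'\downarrow\eta$.

\paragraph{(iii), lower bound.} Fix an integer $k\ge2$. We build a random continuous function $g$ with slopes in $[1,3k]$, so that $\mu g$ is the derivative of an objective in $\cF_{3k}$.

Let $I_0=[-R,R]$. Given $I_j=[u,v]$, split it into $k$ equal cells and choose one of them, $Z_j$, uniformly. Let $I_{j+1}$ be the middle third of $Z_j$. Inside $I_j$, set $g(x)=x-v$ to the left of $Z_j$ and $g(x)=x-u$ to its right. Give $g$ the values $-|I_{j+1}|$ and $|I_{j+1}|$ at the left and right endpoints of $I_{j+1}$. Interpolate linearly on the two outer thirds of $Z_j$, where the slopes then lie in $[2,3k]$.

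Stop at the last level $\ell$ with $|I_\ell|\ge\log R$, so that $\ell\sim\log R/\log(3k)$. Let $g$ be linear on $I_\ell$ and have slope $1$ outside $I_0$. The minimizer is the center of $I_\ell$.

The stream is noiseless and proceeds in stages $j=0,\dots,\ell-1$. In stage $j$:
\begin{itemize}
\item a query outside $I_j$ is answered truthfully;
\item a query $x\in I_j\setminus Z_j$ receives the correct one of $\mu(x-v)$ and $\mu(x-u)$ with probability $1-\eta$, and the other one with probability $\eta$;
\item a query in $Z_j$ ends the stage and is passed, unanswered, to the next one.
\end{itemize}
After the last stage all answers are truthful. At the start of stage $j$, the position of $Z_j$ in $I_j$ is uniform given the transcript and $Z_0,\dots,Z_{j-1}$.

Fix $\nu<1/\Capa$ and $n=\lfloor\nu\log k\rfloor$. Call stage $j$ \emph{short} if it ends after at most $n$ answers in $I_j$. If these answers were chosen by fair coins, the queries would be independent of $Z_j$, and the stage would be short with probability at most $(n+1)/k$. The log-likelihood ratio of the true answers against fair coins is a random walk with bounded steps of mean $\Capa$. By Kolmogorov's maximal inequality,
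\[
\Pb(\text{stage $j$ is short})\le\delta_k:=\frac{n+1}{k}\,e^{n\Capa+n^{2/3}}+Cn^{-1/3},
\]
and $\delta_k\to0$ as $k\to\infty$. With probability at least $1/2$, at most $2\delta_k\ell$ stages are short.

Count the output of a search as a final query. For large $R$ it lies in $I_\ell$ with probability at least $3/4$, and then all stages end. So with positive probability the search makes at least $(1-2\delta_k)\ell n$ queries. Hence
\[
\sfc_0(3k)\ge(1-2\delta_k)\,n/\log(3k),
\]
which tends to $\nu$ as $k\to\infty$. Thus $\sfc_0(\kappa)\to1/\Capa$, and Theorem~\ref{thm:main} gives (iii).\qed

\subsection{Accuracy of the anchors}\label{app:acc}

Let $0<\eta\le1/4$, so that $b\le8\sigma$. To estimate a gradient, first compute $\widehat g$ by Lemma~\ref{lem:maj} from $m$ queries. Then average $m$ further answers, each projected on $\B(\widehat g,3b+\sigma\eta^{-1/q})$.

Suppose $\widehat g$ is accurate. Outliers contribute a bias of at most $\eta(6b+\sigma\eta^{-1/q})$. Projecting the other answers contributes at most
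\[
\E\big[\|\varepsilon\|\mathbf 1_{\|\varepsilon\|>\sigma\eta^{-1/q}}\big]\le\sigma\eta^{1-1/q}.
\]
The fluctuations are bounded martingale differences. By Chebyshev's inequality, the estimate has error at most $51\sigma\eta^{1-1/q}$ with probability $1-O(1/m)$.

Append to a confined search $\cS_R$ a total of $\lfloor\log^{1/4}R\rfloor$ gradient steps of size $1$, projected on $\B(0,R)$ and using this estimate with $m=\lfloor\log^{1/2}R\rfloor$. This adds $o(\log R)$ queries and keeps the search confined. The exact step is a $(1-\mu)$-contraction, so the new output has error at most $52\sigma\eta^{1-1/q}/\mu$ with probability $1-o(1)$.

In Algorithm~1 we have $\rho\ge e^{\lambda n_0}$, and $\Pb(\rho<r)\to0$ as $n_0\to\infty$ by \eqref{eq:under}. So, on a fixed objective, each new anchor has this accuracy with a probability that tends to $1$ as $n_0\to\infty$.

\end{document}
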